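# Emphatic Temporal-Difference Learning Is Stable Without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sutton, Mahmood and White showed that the expected update of linear emphatic TD(λ) is stable when a fixed target policy is evaluated from the steady state of a fixed behavior policy in a finite Markov decision process. We remove the steady state from this result and extend it from the expected update to the actual iterates. Both policies, and also the interest, discounting and bootstrapping, may change at every step as functions of the history. The environment need not be finite or Markov. We prove that, almost surely, the accumulated prediction error is asymptotically no larger than the emphasis-weighted error of any fixed parameter vector, with an optimal constant of one. If there are finitely many feature vectors, then the parameters are almost surely bounded, with no condition on rank, mixing or state visitation. In particular, emphatic Q(λ) with a greedy target policy does not diverge. We use no projection, truncation or regularization, and with an explicit adaptive step size we need no uniform bound on the importance sampling ratios.

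**Keywords:** temporal-difference learning, off-policy training, emphatic methods, nonstationarity, stability

## 1. Off-policy Learning with Changing Policies

An agent usually learns off-policy because its actions are serving some other purpose. It may be exploring, improving a controller, or following a teacher. Its behavior then changes as it goes, often abruptly and often in response to what it has just learned. A stability guarantee for such an agent cannot rest on a steady-state distribution, because there may never be one.

Linear TD(λ) converges on-policy (Tsitsiklis & Van Roy 1997) but can diverge off-policy (Baird 1995). Sutton, Mahmood and White (2016) introduced emphatic TD(λ) as a remedy. Their main theorem says that, for a finite Markov decision process (MDP) with fixed policies, positive interest and linearly independent features, the matrix of the steady-state expected update is positive definite. Yu (2015) allowed zero interest and proved almost sure convergence for step sizes of order $1/t$. Liu, Chen and Zhang (2025) later derived convergence from a general stability theorem for Markov noise. Yu (2016) treated larger step sizes for a projected algorithm, Hallak et al. (2016) bounded the error of the fixed point, and Guan, Xu and Liang (2022) obtained finite-sample bounds by restarting the traces. All of these works keep both policies fixed.

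Less is known when the policies change. Zhang and Whiteson (2022) observed that Yu's analysis depends on stationarity and may not extend to control. Their own control results use truncated traces, projection, and policies that are Lipschitz in the parameters. Outside the emphatic family, Gordon (2001) proved that Sarsa(0) stays in a bounded region if its policy is frozen within each episode. Meyn (2024) and Liu, Xie and Zhang (2025) proved boundedness of linear Q-learning under a specially designed softmax behavior policy. Other behavior policies can destabilize it (see Mehta & Meyn 2026).

In this paper we show that the original emphatic algorithm needs no stationarity. We prove four results.

1. The definiteness found by Sutton et al. holds in a conditional form after every history (Theorem 1). Their theorem follows by averaging.
2. The iterates satisfy a pathwise error bound with optimal constant, for arbitrary bounded features (Theorem 3).
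3. With finitely many feature vectors, the iterates are bounded (Theorem 5). This includes off-policy control with a greedy target (Corollary 6).
4. For a fixed target policy, the estimates converge whenever the empirical state frequencies do (Theorem 7). This extends Yu's theorem to history-dependent behavior.

Theorems 3 and 5 are the main results. As far as we know, they are the first stability guarantees for emphatic TD(λ) that place no restriction on how quickly the policies change.

Several of our tools are borrowed. The excursion viewpoint and the accounting of emphasis in Section 4 are due to Sutton et al. (2016). The decomposition in Section 5 follows Gordin (1969) and the Poisson-equation method (Benveniste, Métivier & Priouret 1990). Theorem 3 has the form of the worst-case bounds of Hassibi, Sayed and Kailath (1996) for the LMS rule and of Schapire and Warmuth (1996) for an on-policy TD variant. The deterministic lemma in Section 6 belongs with the perceptron cycling theorem (Block & Levin 1970), Meshulam's (1996) theorem on products of affine projections, and the finite-length theorem of Güntürk and Thao (2019). We prove the version that we need.

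We begin with emphatic TD(0), where the mechanism is visible in one line. We then set out the general case and treat the expected update, the stochastic algorithm, and convergence, in that order. Examples showing the limits of the results come last.

## 2. Emphatic TD(0) Without a Steady State

Let $\mathbb E_t$ denote expectation given the history up to time $t$, and let $\doteq$ mark a definition. Write $\phi_t$ for the feature vector, $i_t$ for the interest, $\gamma_t$ for the discount, and $\rho_t$ for the importance sampling ratio. With $\kappa_t\doteq\gamma_t\rho_{t-1}$, the followon trace is $F_t=\kappa_tF_{t-1}+i_t$. The matrix multiplying the parameters in the update of emphatic TD(0) is $\mathbf A_t=F_t\rho_t\phi_t(\phi_t-\gamma_{t+1}\phi_{t+1})^\top$.

However the two policies were chosen, coverage gives $\mathbb E_t\rho_t=1$, and so $\mathbb E_t\kappa_{t+1}\le1$. Fix a vector $y$, and put $x_t\doteq y^\top\phi_t$ and $V_t\doteq\kappa_tF_{t-1}x_t^2$. Because $2x_tx_{t+1}\le x_t^2+x_{t+1}^2$,

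$$
2\,\mathbb E_t[y^\top\mathbf A_ty]\;\ge\;F_t\big(x_t^2-\mathbb E_t[\kappa_{t+1}x_{t+1}^2]\big)\;=\;i_tx_t^2+V_t-\mathbb E_tV_{t+1}. \tag{1}
$$

The last two terms telescope in expectation. One step may push the parameters outward, but the followon trace ensures that later steps compensate. No state distribution is involved.

To turn (1) into a theorem about the algorithm we must handle eligibility traces, the movement of the parameters while compensation is pending, and the possibly infinite variance of $F_t$. We must also allow some directions in parameter space to be visited arbitrarily rarely.

## 3. The General Case

Let $(\mathcal H_t)$ be a filtration and $\mathbb E_t\doteq\mathbb E[\,\cdot\mid\mathcal H_t]$. The following are $\mathcal H_t$-measurable: a feature vector $\phi_t\in\mathbb R^n$ with Euclidean norm $\|\phi_t\|\le1$, an interest $i_t\in[0,1]$, a bootstrapping parameter $\lambda_t\in[0,1]$, a factor $\kappa_t\ge0$, and a step size $\alpha_t\ge0$. Other bounds on the features or the interest reduce to these by rescaling. The TD error $\delta_t$ is $\mathcal H_{t+1}$-measurable. Starting from $F_{-1}=0$, $z_{-1}=0$ and any $\theta_0\in\mathbb R^n$, the algorithm is

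$$
\begin{aligned}
F_t&\doteq\kappa_tF_{t-1}+i_t, & M_t&\doteq\lambda_ti_t+(1-\lambda_t)F_t,\\
z_t&\doteq\lambda_t\kappa_tz_{t-1}+M_t\phi_t,\qquad & \theta_{t+1}&\doteq\theta_t+\alpha_t\delta_tz_t .
\end{aligned}\tag{2}
$$

Put $F_{k,t}\doteq\kappa_{k+1}\cdots\kappa_t$, with $F_{k,k}\doteq1$. We assume that there are constants $H,\bar r,D$ and a finite adapted process $\sigma_t\ge1$ for which the following hold almost surely.

- **(A1) Bounded expected horizon.** We have $\kappa_{t+1}\le\sigma_t$, $\;\mathbb E_t\kappa_{t+1}\le1$, and $h_t\doteq\mathbb E_t\sum_{j\ge t}F_{t,j}\le H$.

- **(A2) Unbiased TD errors.** We have $\mathbb E_t\delta_t^2\le D^2\sigma_t^2(1+\|\theta_t\|)^2$ and $\mathbb E_t\delta_t=\bar\delta_t(\theta_t)$, where, for an adapted $r_t$ with $|r_t|\le\bar r$,
$$
\bar\delta_t(\theta)\doteq r_t+\theta^\top\big(\mathbb E_t[\kappa_{t+1}\phi_{t+1}]-\phi_t\big). \tag{3}
$$

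- **(A3) Step sizes.**
$$
\sum_t(\alpha_t\sigma_tF_t)^2<\infty,\qquad\sum_t|\alpha_{t+1}-\alpha_t|\,\sigma_tF_t<\infty. \tag{4}
$$

The quantity to be predicted is $v_t\doteq\mathbb E_t\sum_{j\ge t}F_{t,j}r_j$. It satisfies $|v_t|\le H\bar r$ and $v_t=r_t+\mathbb E_t[\kappa_{t+1}v_{t+1}]$. We write $e_t(\theta)\doteq\theta^\top\phi_t-v_t$ for the prediction error.

**State values.** Let the target and behavior distributions $\pi_t,\mu_t$ on a finite action set be any functions of the history such that $\mu_t(a)>0$ whenever $\pi_t(a)>0$. Draw $A_t$ from $\mu_t$, let $\rho_t\doteq\pi_t(A_t)/\mu_t(A_t)$, and take

$$
\kappa_t=\gamma_t\rho_{t-1},\qquad\delta_t=\rho_t\big(R_{t+1}+\gamma_{t+1}\theta_t^\top\phi_{t+1}-\theta_t^\top\phi_t\big),
$$

with adapted $\gamma_t\in[0,1]$. Then (2) is exactly emphatic TD(λ), whose eligibility trace is $\rho_tz_t$. Let $\sigma_t$ be the largest possible value of $\rho_t$. Condition (A2) holds if $\mathbb E[R_{t+1}^2\mid\mathcal H_t,A_t]\le\bar r^2$.

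Here $v_t$ and $h_t$ are the expected return and the expected discounted duration if actions were drawn from the target distributions from time $t$ on. Thus (A1) holds with $H=1/(1-\gamma)$ if $\gamma_t\le\gamma<1$. It also holds in the setting of Sutton et al., a finite MDP in which the fixed target policy terminates with probability one.

**Action values.** Let $\mathcal H_t$ include $A_t$, let $\phi_t=\phi(S_t,A_t)$, and fix $\gamma<1$. Let $A^*_{t+1}$ maximize $\theta_t^\top\phi(S_{t+1},\cdot)$, with ties broken before $A_{t+1}$ is drawn. Take

$$
\kappa_{t+1}=\gamma\,\frac{\mathbf 1\{A_{t+1}=A^*_{t+1}\}}{\mu_{t+1}(A^*_{t+1})},\qquad
\delta_t=R_{t+1}+\gamma\max_a\theta_t^\top\phi(S_{t+1},a)-\theta_t^\top\phi_t .
$$

We call this *emphatic Q(λ)*. It is an untruncated, greedy counterpart of the emphatic Expected Sarsa of Zhang and Whiteson (2022). Suppose that $\mu_{t+1}(A^*_{t+1})\ge1/\sigma_t$ and that the rewards are as above. Averaging over $A_{t+1}$ gives $\mathbb E_t\kappa_{t+1}=\gamma$ and $\mathbb E_t[\kappa_{t+1}\phi_{t+1}]=\gamma\,\mathbb E_t\phi(S_{t+1},A^*_{t+1})$. Hence (A1) and (A2) hold.

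**Step sizes.** There are two simple ways to satisfy (A3).

*Schedule I.* Suppose that $\sigma_t$ can be taken to be a constant $\sigma$. Let $\alpha_t$ be deterministic, eventually nonincreasing, and $O(1/t)$.

To verify (4), put $l\doteq\lceil2H\rceil$. The numbers $\mathbb E_kF_{k,k+j}$ are nonincreasing in $j$ and sum to at most $H$, so $\mathbb E_kF_{k,k+l}\le1/2$. Choose $p\in(1,2]$ with $\sigma^{l(p-1)}\le3/2$. Then $\mathbb E_kF_{k,k+l}^p\le3/4$, and therefore

$$
\mathbb EF_{k,t}^p\le\sigma^{lp}(3/4)^{\lfloor(t-k)/l\rfloor}.
$$

Since $F_t=\sum_{k\le t}i_kF_{k,t}$, Minkowski's inequality gives $\sup_t\mathbb EF_t^p<\infty$. Both $\sum_t(\alpha_tF_t)^p$ and $\sum_t|\alpha_{t+1}-\alpha_t|F_t$ thus have finite expectation. As $p\le2$, this proves (4).

*Schedule II.* For arbitrary $\sigma_t$ and any constant $\alpha>0$, let

$$
\alpha_t\doteq\psi(W_t),\qquad\psi(w)\doteq\frac{\alpha}{w\log^2w},\qquad W_t^2\doteq9+\sum_{j\le t}\sigma_j^2F_j^2 . \tag{5}
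$$

This rule is in the spirit of AdaGrad (Duchi, Hazan & Singer 2011) and requires no model. Because $\psi$ is decreasing and $\sigma_tF_t\le W_t$, the two sums in (4) are at most $\int_3^\infty2w\psi(w)^2dw$ and $\int_3^\infty w|\psi'(w)|\,dw$. Both integrals are finite.

When $\sigma_t$ is bounded by a constant, this schedule does not stop learning. For $1<p'<p$, the moment bound above gives $\sum_{t\ge1}(F_t/t^{1/p'})^2<\infty$ almost surely. Hence $W_t=O(t^{1/p'})$ and $\sum_t\alpha_t=\infty$.

## 4. Stability of the Expected Update

The traces are linear in the interest, so we can split them according to the time $k$ at which interest was injected. We call the part due to time $k$ the *excursion* from $k$. Define $M_{k,k}\doteq1$ and $M_{k,t}\doteq(1-\lambda_t)F_{k,t}$ for $t>k$, and

$$
L_{j,t}\doteq\prod_{l=j+1}^t\lambda_l\kappa_l,\qquad z_{k,t}\doteq\sum_{j=k}^tM_{k,j}L_{j,t}\phi_j .
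$$

Unrolling (2) gives

$$
F_t=\sum_{k\le t}i_kF_{k,t},\qquad M_t=\sum_{k\le t}i_kM_{k,t},\qquad z_t=\sum_{k\le t}i_kz_{k,t}. \tag{6}
$$

For $t>k$ we have $\lambda_t\kappa_tF_{k,t-1}+M_{k,t}=F_{k,t}$, so induction on $t$ shows that

$$
\sum_{j=k}^tM_{k,j}L_{j,t}=F_{k,t}. \tag{7}
$$

In particular, $\|z_{k,t}\|\le F_{k,t}$ and $\|z_t\|\le F_t$.

The weight with which time $j$ bootstraps from time $t>j$ is $B_{j,t}\doteq L_{j,t-1}\kappa_t(1-\lambda_t)$. For a bounded adapted process $x$, define

$$
(Px)_j\doteq\mathbb E_j\sum_{t>j}B_{j,t}x_t,\qquad\langle x\rangle_k\doteq\mathbb E_k\sum_{j\ge k}M_{k,j}x_j . \tag{8}
$$

These take the place of the bootstrapping matrix and the emphasis weighting of the stationary theory. Products of processes are taken time by time. All the series below converge absolutely by (A1) and (7).

We need two identities. Collecting the coefficient of each $x_t$, and using $L_{j,t-1}\kappa_t-L_{j,t}=B_{j,t}$, gives the first:

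$$
\mathbb E_j\sum_{t\ge j}L_{j,t}\big(x_t-\mathbb E_t[\kappa_{t+1}x_{t+1}]\big)=(x-Px)_j . \tag{9}
$$

By (7), $\sum_{j=k}^{t-1}M_{k,j}B_{j,t}=M_{k,t}$ for $t>k$. Exchanging the order of summation in $\langle Px\rangle_k$ then gives the second:

$$
\langle x-Px\rangle_k=x_k . \tag{10}
$$

Identity (10) is the history-by-history form of the column-sum calculation of Sutton et al.

Apply (9) to the processes $1$, $h$ and $v$, noting that $h_t=1+\mathbb E_t[\kappa_{t+1}h_{t+1}]$. We obtain

$$
P1\le1,\qquad Ph\le h-1,\qquad|v-Pv|\le H\bar r .
$$

From now on, $\beta\in[0,1]$ denotes any constant with $P1\le\beta$. One can always take $\beta=1$. For constant $\gamma<1$ and $\lambda$, summing the series in (8) allows $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$. The Cauchy–Schwarz inequality gives $(Px)^2\le\beta P(x^2)$.

Now hold $\theta$ fixed. Since $-\bar\delta_t(\theta)=e_t(\theta)-\mathbb E_t[\kappa_{t+1}e_{t+1}(\theta)]$, identity (9) shows that the total expected update of the excursion from $k$ is

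$$
\mathbb E_k\sum_{t\ge k}\bar\delta_t(\theta)z_{k,t}=-\big\langle\phi\,(e(\theta)-Pe(\theta))\big\rangle_k=\bar{\mathbf b}_k-\bar{\mathbf A}_k\theta, \tag{11}
$$

where $\bar{\mathbf A}_k\doteq\langle\phi(\phi-P\phi)^\top\rangle_k$ and $\bar{\mathbf b}_k\doteq\langle\phi(v-Pv)\rangle_k$.

To bound $\bar{\mathbf A}_k$ from below, write $2x(x-Px)=x^2-(Px)^2+(x-Px)^2$. Using $(Px)^2\le P(x^2)$ and (10),

$$
2\langle x(x-Px)\rangle_k\ge x_k^2+\langle(x-Px)^2\rangle_k .
$$

For the last term, recall that $1\le h\le H$, and consider the seminorm $\|x\|_*^2\doteq\langle x^2/h\rangle_k$. By Cauchy–Schwarz,

$$
(Px)^2\le(Ph)\,P(x^2/h)\le(1-1/H)\,h\,P(x^2/h).
$$

Dividing by $h$ and using (10) gives $\|Px\|_*^2\le(1-1/H)\|x\|_*^2$. Hence $\|x-Px\|_*\ge\|x\|_*/(2H)$, and so $\langle(x-Px)^2\rangle_k\ge\langle x^2\rangle_k/(4H^3)$. Therefore

$$
\langle x(x-Px)\rangle_k\ge\tfrac12x_k^2+c\,\langle x^2\rangle_k,\qquad c\doteq\frac1{8H^3}. \tag{12}
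$$

We can also compare $\theta$ with any other vector $u$. With $e=e(\theta)$ and $d=e(u)$,

$$
2(e-d)(e-Pe)=e^2-(Pe)^2+(e-Pe-d)^2-d^2\ge e^2-\beta P(e^2)-d^2 .
$$

Apply $\langle\cdot\rangle_k$ to this inequality. By (11), the left side becomes $-2(\theta-u)^\top(\bar{\mathbf b}_k-\bar{\mathbf A}_k\theta)$. By (10), the right side becomes $\beta e_k^2+(1-\beta)\langle e^2\rangle_k-\langle d^2\rangle_k$. Applying these bounds to rational vectors and extending by continuity, we have proved the following.

**Theorem 1 (Stability of the expected update after every history).** *Under (A1) and (A2), almost surely, for all $k$ and all $y,\theta,u\in\mathbb R^n$,*

$$
y^\top\bar{\mathbf A}_ky\ge\tfrac12(y^\top\phi_k)^2+c\,\big\langle(y^\top\phi)^2\big\rangle_k, \tag{13}
$$

$$
2(\theta-u)^\top(\bar{\mathbf b}_k-\bar{\mathbf A}_k\theta)+\beta\,e_k(\theta)^2+(1-\beta)\langle e(\theta)^2\rangle_k\le\langle e(u)^2\rangle_k . \tag{14}
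$$

To recover the stationary theory, take a finite MDP with a fixed terminating target policy $\pi$ and fixed functions $\gamma(s),\lambda(s),\phi(s)$. Let $\mathbf P_\pi$ be the transition matrix under $\pi$, let $\Gamma$ and $\Lambda$ be the diagonal matrices of discounts and bootstrapping parameters, and let $\Phi$ be the feature matrix. Put

$$
\mathbf P^\lambda_\pi\doteq\mathbf I-(\mathbf I-\mathbf P_\pi\Gamma\Lambda)^{-1}(\mathbf I-\mathbf P_\pi\Gamma).
$$

Whatever the behavior, importance sampling gives $v_t=v_\pi(S_t)$, and for $x_t=x(S_t)$ it gives $(Px)_t=(\mathbf P_\pi^\lambda x)(S_t)$. By (10), $\langle x\rangle_k=((\mathbf I-\mathbf P_\pi^\lambda)^{-1}x)(S_k)$. Thus $\bar{\mathbf A}_k=\mathbf A(S_k)$ and $\bar{\mathbf b}_k=\mathbf b(S_k)$, for functions of the state that do not depend on the behavior.

For a vector $\iota\ge0$, put $m^\top\doteq\iota^\top(\mathbf I-\mathbf P_\pi^\lambda)^{-1}$ and $\mathbf M\doteq\operatorname{diag}(m)$. Then

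$$
\begin{aligned}
\mathbf A&\doteq\sum_s\iota(s)\mathbf A(s)=\Phi^\top\mathbf M(\mathbf I-\mathbf P_\pi^\lambda)\Phi,\\
\mathbf b&\doteq\sum_s\iota(s)\mathbf b(s)=\Phi^\top\mathbf M(\mathbf I-\mathbf P_\pi^\lambda)v_\pi .
\end{aligned}\tag{15}
$$

If $\iota(s)=d_\mu(s)i(s)$, where $d_\mu$ is a stationary behavior distribution, then $\mathbf A$ is the matrix of Sutton et al. Applying (13) from each starting state gives $y^\top\mathbf Ay\ge\frac12\sum_s\iota(s)(y^\top\phi(s))^2$, which implies their theorem.

## 5. Stability of the Stochastic Algorithm

We next show that the algorithm behaves as though it made the whole expected update (11) at the moment each excursion begins. The parameters are not yet known to be bounded, so we measure errors against $\Theta_t\doteq1+\max_{j\le t}\|\theta_j\|$.

Call a random sequence $\xi_t$ *negligible of order $q$* if, almost surely, there are numbers $\varepsilon_a\to0$ such that

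$$
\Big\|\sum_{t=a}^{T-1}\xi_t\Big\|\le\varepsilon_a\Theta_T^q\qquad\text{for all }T>a .
$$

A finite sum of negligible sequences of order $q$ is again negligible of that order. Each of the following conditions is sufficient for negligibility.

- **(N1)** $\sum_t\|\xi_t\|/\Theta_{t+1}^q<\infty$ almost surely.
- **(N2)** $\xi_t$ is $\mathcal H_{t+1}$-measurable, $\mathbb E_t\xi_t=0$, and $\sum_t\mathbb E_t\|\xi_t\|^2/\Theta_t^{2q}<\infty$ almost surely.

The first is immediate. Under (N2), the series $\sum_t\xi_t/\Theta_t^q$ converges by the convergence theorem for locally square-integrable martingales. Because $\Theta_t$ is nondecreasing, summation by parts gives

$$
\Big\|\sum_{t=a}^{T-1}\xi_t\Big\|\le\Theta_T^q\max_{a\le j<T}\Big\|\sum_{t=j}^{T-1}\xi_t/\Theta_t^q\Big\|,
$$

as required. When checking (N1), we use the standard fact that a nonnegative adapted series converges almost surely if the series of its one-step conditional expectations does.

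Let $q\in\{0,1,2\}$. For $t\ge k$, let $Y_{k,t}(\theta)$ be a scalar or vector polynomial in $\theta$ of degree at most $q$. Suppose that its coefficients are $\mathcal H_t$-measurable and bounded by a fixed constant times $F_{k,t}$. Taking expectations coefficient by coefficient, define

$$
Y_t\doteq\sum_{k\le t}i_kY_{k,t},\qquad
\bar Y_k\doteq\mathbb E_k\sum_{t\ge k}Y_{k,t},\qquad
U_t\doteq\sum_{k<t}i_k\,\mathbb E_t\sum_{j\ge t}Y_{k,j}.
$$

Here $U_t$ is the expected remainder of the excursions begun before $t$. Both $U_t+i_t\bar Y_t$ and $Y_t+\mathbb E_tU_{t+1}$ equal $\sum_{k\le t}i_k\mathbb E_t\sum_{j\ge t}Y_{k,j}$, so

$$
Y_t-i_t\bar Y_t=U_t-\mathbb E_tU_{t+1}. \tag{16}
$$

Since $F_{k,j}=F_{k,t}F_{t,j}$, (A1) bounds the coefficients of $U_t$ by a constant times $\kappa_tF_{t-1}$. This last quantity is at most $F_t$, and also at most $\sigma_{t-1}F_{t-1}$.

By (16), $\alpha_t(Y_t-i_t\bar Y_t)(\theta_t)$ is the sum of the following four terms. We use $C$ for a constant that may change from one bound to the next.

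1. The term $\alpha_tU_t(\theta_t)-\alpha_{t+1}U_{t+1}(\theta_{t+1})$ telescopes. Its sum from $a$ to $T-1$ has norm at most $C(\alpha_aF_a+\alpha_TF_T)\Theta_T^q$, and $\alpha_tF_t\to0$ by (4).

2. The term $(\alpha_{t+1}-\alpha_t)U_{t+1}(\theta_{t+1})$ has norm at most $C|\alpha_{t+1}-\alpha_t|\sigma_tF_t\Theta_{t+1}^q$. It satisfies (N1).

3. The term $\alpha_t[U_{t+1}(\theta_{t+1})-U_{t+1}(\theta_t)]$ has norm at most $C\alpha_t^2\sigma_tF_t^2(|\delta_t|/\Theta_t)\Theta_{t+1}^q$, because $\|\theta_{t+1}-\theta_t\|\le\alpha_tF_t|\delta_t|$. Since $\mathbb E_t|\delta_t|\le D\sigma_t\Theta_t$, it satisfies (N1).

4. The term $\alpha_t(U_{t+1}-\mathbb E_tU_{t+1})(\theta_t)$ has conditional mean zero and norm at most $C\alpha_t\sigma_tF_t\Theta_t^q$. It satisfies (N2).

All four are negligible, which proves the next lemma. The variance of $F_t$ was never used.

**Lemma 2.** *Under (A1)–(A3), for any such polynomials $Y_{k,t}$, the sequence $\alpha_t(Y_t-i_t\bar Y_t)(\theta_t)$ is negligible of order $q$.*

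Now fix $u$ and expand the squared distance to it:

$$
\begin{aligned}
\|\theta_{t+1}-u\|^2-\|\theta_t-u\|^2={}&2\alpha_t\bar\delta_t(\theta_t)z_t^\top(\theta_t-u)\\
&+2\alpha_t(\delta_t-\mathbb E_t\delta_t)z_t^\top(\theta_t-u)+\alpha_t^2\delta_t^2\|z_t\|^2 .
\end{aligned}
$$

By (A2), (4) and $\|z_t\|\le F_t$, the last two terms satisfy (N2) and (N1), respectively, with $q=2$. For the first term, apply Lemma 2 to

$$
Y_{k,t}(\theta)=2\bar\delta_t(\theta)z_{k,t}^\top(\theta-u)+\big(\beta\mathbf 1\{t=k\}+(1-\beta)M_{k,t}\big)e_t(\theta)^2-M_{k,t}\,e_t(u)^2 .
$$

Inequality (14) says precisely that $\bar Y_k(\theta)\le0$ for all $\theta$. Define

$$
G_T\doteq\|\theta_T-u\|^2+\sum_{t<T}\alpha_t\big(\beta i_t+(1-\beta)M_t\big)e_t(\theta_t)^2,\qquad Q_T\doteq\sum_{t<T}\alpha_tM_t\,e_t(u)^2 .
$$

By (6), the increment of $G_t-Q_t$ is $\alpha_tY_t(\theta_t)$ plus a negligible sequence of order 2. By Lemma 2, it is therefore a nonpositive term plus such a sequence. Consequently, for all $a$ and $T$,

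$$
G_T\le\max_{t\le a}G_t+Q_T+\varepsilon_a\Theta_T^2 .
$$

The right side is nondecreasing in $T$, and $\Theta_T^2\le2(1+\|u\|)^2+2\max_{t\le T}G_t$. It follows that

$$
(1-2\varepsilon_a)\max_{t\le T}G_t\le Q_T+\max_{t\le a}G_t+2\varepsilon_a(1+\|u\|)^2 .
$$

Taking $a$ large establishes our first main result.

**Theorem 3 (Pathwise stability of emphatic TD(λ)).** *Consider algorithm (2) with*

- *any adapted features, interest and bootstrapping as in Section 3,*
- *any environment and policies satisfying (A1) and (A2),*
- *any step sizes satisfying (A3), such as Schedule I or II,*
- *any $\beta\in[0,1]$ with $P1\le\beta$, such as $\beta=1$.*

*For each $u\in\mathbb R^n$ and $\varepsilon>0$ there is an almost surely finite random variable $C$ such that, for all $T$,*

$$
\|\theta_T-u\|^2+\sum_{t<T}\alpha_t\big(\beta i_t+(1-\beta)M_t\big)(\theta_t^\top\phi_t-v_t)^2\;\le\;C+(1+\varepsilon)\sum_{t<T}\alpha_tM_t(u^\top\phi_t-v_t)^2 . \tag{17}
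$$

With $\beta=1$, the sum on the left is the online form of the interest-weighted value error that Sutton et al. take as their objective. The factor on the right does not depend on the dimension, the horizon, or the mismatch between the policies. If some $u$ represents $v_t$ exactly, then $\theta_t$ is bounded and the total weighted error is finite.

In the stationary case with constant $\gamma$ and $\lambda$, dividing (17) by $\sum_{t<T}\alpha_t$ and dropping the term $\beta i_t$ gives, in the limit, the fixed-point bound of Hallak et al. (2016) with squared factor $1/(1-\beta)$. Theorem 3 strengthens that bound and applies when there is no fixed point.

For later use we apply Lemma 2 once more, to $Y_{k,t}(\theta)=\bar\delta_t(\theta)z_{k,t}$. The sequence $\alpha_t(\delta_t-\mathbb E_t\delta_t)z_t$ satisfies (N2) with $q=1$, so

$$
\theta_{t+1}=\theta_t+\alpha_ti_t(\bar{\mathbf b}_t-\bar{\mathbf A}_t\theta_t)+\xi_t,\qquad\xi_t\text{ negligible of order 1}. \tag{18}
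$$

## 6. Bounded Parameters with Finitely Many Feature Vectors

Theorem 3 allows the parameters to drift slowly when the values are not representable. We now rule this out when $\phi_t$ takes values in a fixed finite set $\{f_1,\dots,f_N\}$, as it does in any finite MDP.

In this section $\Phi$ has rows $f_s^\top$. Let $\chi^s_t\doteq\mathbf 1\{\phi_t=f_s\}$, and define

$$
m_k(s)\doteq\langle\chi^s\rangle_k,\qquad K_k(s,s')\doteq\langle\chi^s(\chi^{s'}-P\chi^{s'})\rangle_k,\qquad g_k(s)\doteq\langle\chi^s(v-Pv)\rangle_k .
$$

Then $\bar{\mathbf A}_k=\Phi^\top K_k\Phi$ and $\bar{\mathbf b}_k=\Phi^\top g_k$. Also $|g_k(s)|\le H\bar r\,m_k(s)$ and $\sum_sm_k(s)\le H$. By $P1\le1$, by (10), and by (12), respectively, the pair $(K,m)=(K_k,m_k)$ satisfies

$$
\sum_{s'}|K(s,s')|\le2m(s),\qquad\sum_{s'}|K(s',s)|\le2m(s),\qquad x^\top Kx\ge c\sum_sm(s)x(s)^2 \tag{19}
$$

for all $s$ and all $x\in\mathbb R^N$.

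Call a pair $(K,m)$ *admissible* if it satisfies (19) and $\sum_sm(s)\le c/4$. Admissibility is preserved by transposing $K$ and by restricting to a subset of the indices. Note that $m(s)$ may be arbitrarily small or zero.

**Trajectories have finite length.** Let $(K_k,m_k)$ now be any deterministic sequence of admissible pairs. Let $y_{k+1}=y_k-\Phi^\top K_k\Phi y_k$, and put $\ell_k\doteq\sum_sm_k(s)|f_s^\top y_k|$. We claim that

$$
\sum_k\ell_k\le C_1\max_s|f_s^\top y_0|, \tag{20}
$$

where $C_1$ depends only on $\Phi$ and $c$.

Cauchy–Schwarz gives $4\ell_k^2\le c\sum_sm_k(s)(f_s^\top y_k)^2$. Together with (19), this yields

$$
\|y_{k+1}-y_k\|\le2\ell_k,\qquad\|y_{k+1}\|^2\le\|y_k\|^2-c\sum_sm_k(s)(f_s^\top y_k)^2 . \tag{21}
$$

We prove (20) by induction on the number of feature vectors. It is trivial if there are none, or if their span $V$ is $\{0\}$. Let $C'\ge1$ be a valid constant for every proper subset of them. The component of $y_0$ orthogonal to $V$ plays no role, so by scaling we may assume $y_0\in V$ and $\|y_0\|=1$. Put

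$$
\omega\doteq\min_{y\in V,\ \|y\|=1}\ \max_s|f_s^\top y|\in(0,1],\qquad\vartheta\doteq\frac1{24C'} .
$$

At most $N-1$ of the numbers $|f_s^\top y_0|$ are below $\omega$. Hence one of the $N$ disjoint intervals $[\omega\vartheta^{j+1},\omega\vartheta^j)$, $0\le j<N$, contains none of them. Write this interval as $[\vartheta\eta,\eta)$. The set $J\doteq\{s:|f_s^\top y_0|<\vartheta\eta\}$ is a proper subset, and $|f_s^\top y_0|\ge\eta$ outside it.

Let $\nu_k\doteq\sum_{s\notin J}m_k(s)$. Let $\tau$ be the first index with $\nu_0+\dots+\nu_\tau\ge\vartheta\eta$, or $\infty$ if there is none. Deleting the rows and columns of $K_k$ outside $J$ changes step $k$ by a vector of norm at most $4\nu_k$, because $\|y_k\|\le1$.

By linearity, up to time $\tau$ the trajectory is a sum of trajectories of the system restricted to $J$. One of these starts from $y_0$. For each $j<\tau$, another starts at time $j+1$ from a vector of norm at most $4\nu_j$. The induction hypothesis therefore gives

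$$
\sum_{k\le\tau}\sum_{s\in J}m_k(s)|f_s^\top y_k|\le C'\Big(\vartheta\eta+4\sum_{j<\tau}\nu_j\Big)\le5C'\vartheta\eta .
$$

Adding the indices outside $J$, we get $\sum_{k<\tau}\ell_k\le6C'\vartheta\eta=\eta/4$. Each $\ell_k$ is at most $1/4$, so $\sum_{k\le\tau}\ell_k\le1$.

By (21), $\|y_k-y_0\|\le\eta/2$ for $k\le\tau$. Thus $|f_s^\top y_k|\ge\eta/2$ for all $s\notin J$ during this phase. If $\tau<\infty$, the second part of (21) now gives

$$
\|y_{\tau+1}\|^2\le1-c\vartheta\eta^3/4\le\zeta^2,\qquad\zeta\doteq\big(1-c\,\omega^3\vartheta^{3N}/4\big)^{1/2}<1 .
$$

Repeat the argument from $y_{\tau+1}$, stopping if the trajectory reaches zero. Each phase contributes at most its initial norm to $\sum_k\ell_k$, and each completed phase multiplies the norm by at most $\zeta$. Hence $\sum_k\ell_k\le1/(1-\zeta)$, which proves (20) with $C_1=1/(\omega(1-\zeta))$.

**Bounded inputs have bounded effects.** Add inputs satisfying $|g_k(s)|\le\bar g\,m_k(s)$ for $k<T$:

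$$
y'_{k+1}=y'_k+\Phi^\top(g_k-K_k\Phi y'_k),\qquad y'_0=y_0 .
$$

For a unit vector $w_T$, run the transposed system backward, $w_k\doteq w_{k+1}-\Phi^\top K_k^\top\Phi w_{k+1}$. Then

$$
w_T^\top(y'_T-y_T)=\sum_{k<T}(\Phi w_{k+1})^\top g_k\le\bar g\sum_{k<T}\sum_sm_k(s)|f_s^\top w_{k+1}|\le C_1\bar g,
$$

where the last step is (20) for the backward system.

Finally, (20) and (21) show that $y_k$ converges. If $\sum_km_k(s)=\infty$, then (20) forces the limit to be orthogonal to $f_s$. We collect these facts.

**Lemma 4.** *For admissible pairs, $\|y_k\|$ is nonincreasing, and $y_k$ converges to a limit orthogonal to every $f_s$ with $\sum_km_k(s)=\infty$. If $|g_k(s)|\le\bar g\,m_k(s)$ for all $s$ and all $k<T$, then $\|y'_T-y_T\|\le C_1\bar g$.*

**The algorithm.** Fix a sample path on which (18) and (19) hold. Since $\alpha_ti_t\le\alpha_tF_t\to0$, the pairs $(\alpha_ti_tK_t,\alpha_ti_tm_t)$ are admissible for all $t\ge a$ once $a$ is large. Let $y_t$ be their trajectory without inputs, started from $y_a=\theta_a$.

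Put $p_t\doteq\sum_{j=a}^{t-1}\xi_j$, so that $\|p_t\|\le\varepsilon_a\Theta_T$ for $a\le t\le T$. By (18), $\theta_t-p_t$ follows the same system with inputs $\alpha_ti_t(g_t-K_t\Phi p_t)$. By (19), we may take $\bar g=H\bar r+2\varepsilon_a\Theta_T$ in Lemma 4. With $C_0\doteq C_1H$, this gives

$$
\|\theta_T-y_T\|\le C_0\bar r+(2C_1+1)\varepsilon_a\Theta_T\qquad\text{for all }T\ge a. \tag{22}
$$

Choose $a$ so that $(2C_1+1)\varepsilon_a\le1/2$. Because $\|y_T\|\le\|\theta_a\|$, (22) implies $\Theta_T\le\Theta_a+C_0\bar r+\Theta_T/2$. Thus $\Theta_\infty\doteq\sup_T\Theta_T$ is finite.

For every large $a$, all limit points of $\theta_t$ lie within $C_0\bar r+(2C_1+1)\varepsilon_a\Theta_\infty$ of $\lim_ty_t$. Letting $a\to\infty$ shows that the set of limit points has diameter at most $2C_0\bar r$. It also shows that $\limsup_t|f_s^\top\theta_t|\le C_0\bar r$ whenever $\sum_t\alpha_ti_tm_t(s)=\infty$. By Lemma 2 with $q=0$ and $Y_{k,t}=M_{k,t}\chi_t^s$, this last condition is almost surely equivalent to $\sum_t\alpha_tM_t\chi^s_t=\infty$.

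The same argument applies to $\theta_t-u$, which satisfies (A2) with $r_t$ replaced by $\bar\delta_t(u)$ and $D$ by $D(1+\|u\|)$. This completes the proof of our second main result.

**Theorem 5 (Boundedness under arbitrary policies).** *Assume (A1)–(A3), and let the feature vectors lie in a fixed finite set. Then $\sup_t\|\theta_t\|<\infty$ almost surely.*

*Moreover, there is a constant $C_0$, depending only on that set and on $H$, with the following property. Let $u$ and $\Delta$ be deterministic, with $|\bar\delta_t(u)|\le\Delta$ for all $t$ almost surely. (One can always take $u=0$ and $\Delta=\bar r$.) Then, almost surely,*

- *the set of limit points of $\theta_t$ has diameter at most $2C_0\Delta$, and*
- *$\limsup_t|f^\top(\theta_t-u)|\le C_0\Delta$ for every feature vector $f$ with $\sum_t\alpha_tM_t\mathbf 1\{\phi_t=f\}=\infty$.*

In particular, if the values are representable, then $\Delta=0$. In that case $\theta_t$ converges, and its estimates are correct wherever the accumulated emphasis is infinite, however the behavior changes.

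Applying the theorem to the action-value algorithm of Section 3 gives a result for control.

**Corollary 6.** *Consider any finite MDP with $\gamma<1$ and rewards of finite variance, and any features. The parameters of emphatic Q(λ) are almost surely bounded in each of the following cases:*

- *under Schedule I, for every history-dependent behavior that selects the greedy action with probability at least a positive constant;*
- *under Schedule II, for every history-dependent behavior with $\mu_{t+1}(A^*_{t+1})\ge1/\sigma_t$, even if $\sigma_t\to\infty$.*

## 7. Convergence for a Fixed Target Policy

We return to the finite MDP and fixed target policy of (15), still allowing history-dependent behavior and interest. Use Schedule I, and assume in addition that $\sum_t\alpha_t=\infty$ and $\alpha_t-\alpha_{t+1}=O(\alpha_t/t)$. These are the step-size conditions of Yu (2015). Consider a sample path on which the limits

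$$
\iota(s)\doteq\lim_{T\to\infty}\frac1T\sum_{t<T}i_t\mathbf 1\{S_t=s\} \tag{23}
$$

exist, and define $m,\mathbf A,\mathbf b$ from $\iota$ as in (15).

Let $V$ be the span of $\{\phi(s):m(s)>0\}$. It contains $\mathbf b$ and the range of $\mathbf A$. By (13), $y^\top\mathbf Ay\ge c\sum_sm(s)(y^\top\phi(s))^2$, so $\mathbf A$ is positive definite on $V$. Hence $\mathbf A\theta^*=\mathbf b$ has a unique solution $\theta^*\in V$. Because $m^\top\mathbf P_\pi^\lambda\le m^\top$, column $s$ of $\mathbf M(\mathbf I-\mathbf P_\pi^\lambda)$ vanishes when $m(s)=0$. Thus $\mathbf A$ vanishes on $V^\perp$.

By Theorem 5, $\theta_t$ is bounded, so the series $\sum_t\xi_t$ in (18) converges. The sequence $\hat\theta_t\doteq\theta_t+\sum_{j\ge t}\xi_j$ satisfies $\hat\theta_t-\theta_t\to0$ and

$$
\hat\theta_{t+1}=\hat\theta_t+\alpha_ti_t\big(\mathbf b(S_t)-\mathbf A(S_t)\hat\theta_t\big)+o(\alpha_t).
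$$

By (23), the affine map

$$
Z_t(\theta)\doteq\sum_{j<t}\Big[i_j\big(\mathbf b(S_j)-\mathbf A(S_j)\theta\big)-(\mathbf b-\mathbf A\theta)\Big]
$$

has coefficients of size $o(t)$. Hence $\tilde\theta_t\doteq\hat\theta_t-\alpha_tZ_t(\hat\theta_t)$ also satisfies $\tilde\theta_t-\theta_t\to0$. Its increments are

$$
\tilde\theta_{t+1}-\tilde\theta_t=\alpha_t(\mathbf b-\mathbf A\tilde\theta_t)+\big[\alpha_tZ_{t+1}(\hat\theta_t)-\alpha_{t+1}Z_{t+1}(\hat\theta_{t+1})\big]+o(\alpha_t).
$$

The bracket is $o(t)\,(|\alpha_t-\alpha_{t+1}|+\alpha_t^2)=o(\alpha_t)$.

Let $y_t$ be the orthogonal projection of $\tilde\theta_t-\theta^*$ on $V$. Then $y_{t+1}=(\mathbf I-\alpha_t\mathbf A)y_t+o(\alpha_t)$. For some $c'>0$ and all large $t$, it follows that $\|y_{t+1}\|\le(1-c'\alpha_t)\|y_t\|+o(\alpha_t)$. Since $\sum_t\alpha_t=\infty$, we conclude that $y_t\to0$, which proves the following.

**Theorem 7 (Convergence under history-dependent behavior).** *In this setting, almost surely on the event that the limits (23) exist, $\theta_t^\top\phi(s)\to\theta^{*\top}\phi(s)$ for every state with $m(s)>0$. If the feature vectors of these states span $\mathbb R^n$, then $\theta_t\to\mathbf A^{-1}\mathbf b$.*

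The behavior thus affects the limit only through the frequencies (23). A fixed irreducible behavior policy and a fixed interest function give Yu's (2015) theorem, for the standard initialization of the traces. Theorem 7 also covers zero interest and redundant features. Sutton et al. conjectured convergence in that case, and Yu (2016, Section 5.1) treated it for fixed behavior.

## 8. Examples

The examples in this section show that the main conclusions cannot be strengthened, nor the main hypotheses removed, in several natural ways. All but the last use the two-state MDP of Sutton et al. From either state, the action *left* leads to state 1 and *right* leads to state 2. The target policy always chooses *right*. We take $\lambda=0$, $i_t=1$ and, unless stated otherwise, $\alpha_t=1/(t+1)$.

**The constant in Theorem 3 is optimal for every $\gamma<1$.** Use the single feature $\phi\equiv1$, with reward 1 on leaving state 1 and reward 0 otherwise. Then $v_\pi=(1,0)$ and $\beta=\gamma$. Under the uniform behavior policy,

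$$
\iota=\big(\tfrac12,\tfrac12\big),\qquad m=\Big(\tfrac12,\ \tfrac1{1-\gamma}-\tfrac12\Big),\qquad\mathbf A=1,\qquad\mathbf b=\tfrac12 .
$$

Thus $\theta_t\to1/2$. Lemma 2 and the law of large numbers give $\sum_{t<T}\alpha_tM_t\mathbf 1\{S_t=s\}\sim m(s)\log T$. Take $u=(1-\gamma)/2$. The left side of (17) and the sum on its right side are then both asymptotic to $\frac{1+\gamma}4\log T$. No factor below one can replace $1+\varepsilon$.

**Boundedness cannot be improved to convergence.** In the same problem, choosing *left* with fixed probability $q$ gives $\theta^*=q$. Let the agent use $q=2/3$ until $\theta_t>0.6$, then $q=1/3$ until $\theta_t<0.4$, and so on. If a phase lasted forever, the frequencies would converge, and Theorem 7 would force that phase to end. So $\theta_t$ almost surely oscillates forever.

**The step sizes must respond to unbounded ratios.** Now use features 1 and 2 for the two states, zero rewards, $\gamma=0.9$ and $\theta_0=1$. Let the behavior choose *right* with probability one in state 1, and with probability $2^{-t-2}$ in state 2. Coverage holds at every step. With probability at least $1/2$, however, *right* is never chosen in state 2. On that event $\theta_t$ is multiplied by $1+0.8\alpha_t$ on every second step and is unchanged otherwise, so it diverges. Under Schedule II it would be bounded, by Theorem 5.

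**The second sum in (4) is needed.** Keep these features and rewards, return to the uniform behavior policy, and set $\alpha_t=1/((t+1)F_t)$. The first sum in (4) is finite, but this step size cancels the emphasis. The update becomes $\theta_{t+1}=(1+X_t/(t+1))\theta_t$, where $X_t\in\{1.6,\,0,\,-0.8\}$ has long-run average $0.2$. Hence $\log\theta_t\sim0.2\log t$ almost surely.

**Theorem 5 needs a finite feature set.** Take $n=1$, $\kappa_t=0$, $i_t=1$, reward 1, $\theta_0=1$ and $\phi_t=1/(2\theta_t)$. Then $\delta_t=1/2$ and $\theta_{t+1}^2\ge\theta_t^2+\alpha_t/2$. The squared parameter grows in proportion to $\sum_t\alpha_t$, which is the rate that (17) permits. This is the familiar drift of the LMS rule (Sethares et al. 1986).

## 9. Conclusions and Future Work

The stability of emphatic TD(λ) comes from identity (10), which holds separately for each excursion and after every history. A steady-state distribution is only one way of averaging it. Working with the identity directly, we obtained an optimal pathwise error bound in general environments and bounded parameters whenever the feature set is finite. For a fixed target policy we obtained convergence whenever the state frequencies converge. The first two results include greedy off-policy control.

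Three questions remain. Our guarantees are almost sure and asymptotic, and we give no tail bound for the random constant in (17). The constant $C_0$ produced by the induction in Section 6 grows very quickly with the number of feature vectors, and we do not know its true order. Finally, Corollary 6 excludes divergence but does not assert convergence or bound the loss of the resulting policies. It would be useful to know when emphasis also leads to good control.
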